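# Online Batch Decision-Making with High-Dimensional Covariates and Shared Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Users treated in the same batch are often exposed to the same random shocks. We study the sparse linear treatment model of Wang and Cheng (2020) when the noise within a batch may be arbitrarily dependent. For $n$ users with high-dimensional covariates, we determine the minimax regret for every number $T$ of batches, up to logarithmic factors. It is $n$, $n^{1/2}$ and $n^{3/7}$ for $T=1,2,3$, and
$$\min\{n^{2/5},\ n^{1/2}T^{-1/4},\ n/T\}\qquad\text{for }T\ge4 .$$
Four batches are therefore as good as $n^{2/5}$ batches. Polylogarithmic regret needs nearly $n$ batches, although $O(\log n)$ suffice under independent noise. Deterministic policies can do no better than $n/T$. The optimal rates are attained by the *Lottery LASSO Bandit algorithm*, which randomizes among nearly tied treatments with inverse-square-gap probabilities. For constant batch size $N$, the minimax regret changes from order $N$ to order $N\log T$ as $T$ grows past $N^2$.

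## 1 Introduction

Customers contacted on the same day see the same news and the same competing offers. Patients enrolled in the same cohort meet the same staff and the same season. Such shocks affect different groups differently. They average out over many batches, but not within one batch, however large it is.

Wang and Cheng (2020) introduced batch decision-making with high-dimensional covariates, assuming independent noise within each batch. For $T$ batches of size $N$ and $d$ covariates, they give the regret bound $O(N(\log T+\log d)^2)$ and describe a trade-off between regret and update frequency. They ask whether $N\log T$ is attainable and optimal, and how to handle non-constant batch sizes. Under independence the trade-off later proved to be mild: $O(\log n)$ growing batches give polylogarithmic regret (Fan et al., 2023).

We keep the linear model and the centered noise, and drop independence within a batch. The trade-off then takes the following form, up to logarithmic factors.

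| Batches $T$ | $1$ | $2$ | $3$ | $4$ to $n^{2/5}$ | $n^{2/5}$ to $n^{2/3}$ | $n^{2/3}$ to $n$ |
|---|---|---|---|---|---|---|
| Minimax regret | $n$ | $n^{1/2}$ | $n^{3/7}$ | $n^{2/5}$ | $n^{1/2}T^{-1/4}$ | $n/T$ |

**Contributions.** Our main result is the table above (Theorem 2). We also answer the two questions of Wang and Cheng under shared noise. Theorem 3 gives the minimax regret of every schedule that grows at most geometrically. Theorem 4 shows that $N\log T$ is attainable, is optimal for long horizons, and is not optimal for short ones. Finally, Proposition 5 shows that improving on $n/T$ requires randomized allocation. The lower bounds in Theorems 2–4 use only Gaussian random effects, with a known law, on $O(\log n)$ user segments.

**Related works.** Batched bandits were studied by Perchet et al. (2016) and Gao et al. (2019), and with sparse covariates by Ren and Zhou (2020) and Fan et al. (2023). Logarithmic regret under a margin condition appears in Goldenshluger and Zeevi (2013), Bastani and Bayati (2020) and Liu and Song (2025). None of these works allows shared noise.

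Abélès et al. (2025) treat linear bandits with mixing noise and pay a factor of the mixing time. Zhang et al. (2020) study inference when the baseline changes between batches. Semiparametric bandits allow an arbitrary treatment-independent term in the reward (Krishnamurthy et al., 2018; Carranza et al., 2023; Kim et al., 2025). Their worst-case guarantees are of order $\sqrt n$ and do not use the averaging of shocks across batches.

We borrow several tools.

- Two-step screening comes from Goldenshluger and Zeevi (2013) and Bastani and Bayati (2020).
- Centered regression is due to Robinson (1988) and Nie and Wager (2021). Carranza et al. (2023) combined it with the inverse-gap weights of Abe and Long (1999) and Simchi-Levi and Xu (2022).
- Foster et al. (2021) restrict such weights to a candidate set. Randomizing near a decision boundary is the tie-breaker design (Owen and Varian, 2020).
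- Inverse-square exploration rates appear without covariates in Seldin and Slivkins (2014).
- Our hard instances combine the star-shaped families of Foster et al. (2021) with costly informative actions, as in Hao et al. (2020).

The main new step in the upper bound is Lemma 2. It controls the lottery using only the two preceding phases, so batch sizes may grow very quickly.

**A toy example for illustration.** Suppose two treatments differ by $\delta$ on a fraction $\delta$ of the users, and by a constant on the rest. If a whole segment receives its better treatment, the treatment effect is confounded with that segment's shock. Then $T$ batches give precision $T^{-1/2}$, whatever their size. Randomizing $q$ users gives precision $q^{-1/2}$, at cost $q$.

Now split the nearly tied users into $M$ cells, in one of which the better treatment may be reversed. Testing every cell costs $M/\delta$, and missing the reversal costs $n\delta^2/M$. The worst $M$ forces regret $\min\{n\delta^2,\sqrt{n\delta}\}$. Taking $\delta=\min\{T^{-1/2},q^{-1/2}\}$ and equating this regret with $q$ gives the rates for $T\ge4$.

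**Notation.** Throughout, $d\ge2$ and $\ell=\log(2dn)$. For a matrix, $\|\cdot\|_{\max}$ is the largest absolute entry. The symbol $E_X$ integrates over a fresh covariate with the data held fixed. Positive constants $c,C$ depend only on the model constants of Section 2, and on $\kappa$ in Theorem 3.

## 2 Online Batch Decision Making

**Treatment efficacy model.** A schedule $\mathbf N=(N_1,\dots,N_T)$ of positive batch sizes is fixed in advance. Put $n_t=N_1+\dots+N_t$ and $n=n_T$. Let $\mathcal F_t$ contain everything generated through epoch $t$.

At epoch $t$ the agent sees covariates $x_{i,t}$, $i\le N_t$. They are drawn independently of each other and of $\mathcal F_{t-1}$ from an unknown law on $\mathcal X\subseteq[-x_{\max},x_{\max}]^d$. Using its past observations, these covariates and fresh random draws, the agent picks treatments $w_{i,t}\in\mathcal W=\{1,\dots,K\}$. It then observes
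$$y_{i,t}=\langle\beta_{w_{i,t}},x_{i,t}\rangle+\epsilon_{i,t},\qquad \beta_w\in\Omega=\{\beta:\|\beta\|_0\le s_0,\ \|\beta\|_1\le b\}.$$

**Technical assumptions.**

**Assumption 1 (Shared Noise).** Given $\mathcal F_{t-1}$ and the covariates of epoch $t$, the vector $(\epsilon_{i,t})_i$ is independent of the agent's random draws at epoch $t$. Under the same conditioning, each coordinate satisfies $Ee^{\lambda\epsilon_{i,t}}\le e^{\sigma^2\lambda^2/2}$ for all real $\lambda$. The joint conditional law is otherwise arbitrary.

**Assumption 2 (Margin Condition).** For $w\ne v$ and $u>0$, $P(0<|\langle\beta_w-\beta_v,X\rangle|\le u)\le C_0u$.

**Assumption 3 (Treatment Optimality Condition).** The treatments split into $\mathcal W_{\rm opt}$ and $\mathcal W_{\rm sub}$. A treatment in $\mathcal W_{\rm sub}$ is worse than the best one by more than $h$ at every $x\in\mathcal X$. Each $w\in\mathcal W_{\rm opt}$ has $P(X\in U_w)\ge p_*$, where
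$$U_w=\{x\in\mathcal X:\langle\beta_w,x\rangle>\max_{v\ne w}\langle\beta_v,x\rangle+h\}.$$

Let $\mathcal C(I,\phi)$ be the set of positive semidefinite matrices $\Sigma$ with $\phi^2\|u_I\|_1^2\le|I|\,u^\top\Sigma u$ whenever $\|u_{I^c}\|_1\le3\|u_I\|_1$.

**Assumption 4 (Compatibility Condition).**

(a) For $w\in\mathcal W_{\rm opt}$, $\Sigma_w=E[XX^\top\mid X\in U_w]\in\mathcal C(\operatorname{supp}\beta_w,\phi_0)$.

(b) For $w\ne v$, $E[XX^\top]\in\mathcal C(\operatorname{supp}(\beta_v-\beta_w),\phi_0)$.

Assumptions 2, 3 and 4(a) are those of Wang and Cheng (2020). We add 4(b) to estimate treatment contrasts, including those that involve $\mathcal W_{\rm sub}$. The model constants $K,s_0,b,x_{\max},\sigma,C_0,h,p_*,\phi_0$ are fixed and known.

**Oracle policy and performance metric.** Let $w^*(x)$ be an optimal treatment, and put $\Delta(x,w)=\langle\beta_{w^*(x)}-\beta_w,x\rangle$. The regret of a policy is $E\sum_{t,i}\Delta(x_{i,t},w_{i,t})$. Assumption 2 gives
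$$P(0<\Delta(X,w)\le u)\le KC_0u.\tag{1}$$

Let $R^*(\mathbf N)$ be the minimax regret over all instances satisfying Assumptions 1–4. Let $R^*(n,T)$ be its minimum over schedules with $n$ users and at most $T$ batches.

Our upper bounds hold for all values of the model constants. Our lower bounds refer to the class with any $s_0\ge1$ and
$$K=C_0=2,\qquad b=x_{\max}=\sigma=1,\qquad h=\phi_0=\tfrac12,\qquad p_*=\tfrac14 .$$

**Centered regression.** Let $\mathcal A$ be the users of a prescribed run of consecutive epochs. Suppose they are treated independently according to a kernel $p(\cdot\mid x)$ chosen before those epochs. Define
$$(\tilde\beta_w)_w\in\arg\min_{(\beta'_w)\in\Omega^K}\sum_{i\in\mathcal A}\Big(y_i-\langle\beta'_{w_i},x_i\rangle+\sum_vp(v\mid x_i)\langle\beta'_v,x_i\rangle\Big)^2.\tag{2}$$

**Theorem 1 (Deviation inequality under shared noise).** With probability at least $1-n^{-2}$,
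$$E_X\operatorname{Var}_{w\sim p(\cdot\mid X)}\langle\tilde\beta_w-\beta_w,X\rangle\le C\ell^2/|\mathcal A|.$$

The sample size here is the number of users, regardless of their dependence. The guarantee is informative only where the agent randomizes. All proofs are in the Supplement.

## 3 Lottery LASSO Bandit Algorithm

The algorithm takes a budget $q\ge1$. Put $L=\lceil C_1\ell^2\rceil$. The penalty constant $C_2$ below, and then $C_1$, are chosen sufficiently large.

Epochs are grouped into phases. Phase $0$ ends at the first epoch $\tau_0$ with $n_{\tau_0}\ge Lq$. Phase $j\ge1$ ends at the first epoch $\tau_j$ with $n_{\tau_j}\ge2n_{\tau_{j-1}}$. The last phase is cut off at $T$. Write
$$\nu_j=n_{\tau_j},\qquad r_j=\frac{Lq}{\nu_j},\qquad\delta_j=\min\Big\{q^{-1/2},\ \sqrt{L/\tau_{j-1}}\Big\}\quad(j\ge1\text{ for }\delta_j).$$

### 3.1 Allocation in Teamwork mode

In phase $0$, each user independently receives a uniformly random treatment, so $p_0(w\mid x)=1/K$. For $v\ne w$, the *Teamwork LASSO* $\hat\theta_{vw}$ minimizes
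$$\frac1{\nu_0}\sum_i\Big(K(1\{w_i=v\}-1\{w_i=w\})y_i-\langle\theta,x_i\rangle\Big)^2+\frac{C_2\ell}{\sqrt{\nu_0}}\|\theta\|_1 .$$
With $\eta=\frac12\min\{h,1\}q^{-1/2}$, the initial candidate set is
$$\mathcal K_0(x)=\{w:\langle\hat\theta_{vw},x\rangle\le\eta\text{ for all }v\ne w\}.$$
If this set is empty, it is replaced by $\mathcal W$.

### 3.2 Allocation in Lottery mode

The *All LASSO* $\hat\beta_{w,t}(\lambda)$ gives every batch the same weight. It minimizes
$$\frac1t\sum_{\tau\le t}\frac1{N_\tau}\sum_{i:\,w_{i,\tau}=w}(y_{i,\tau}-\langle\beta,x_{i,\tau}\rangle)^2+\lambda\|\beta\|_1 .$$

> **Algorithm 1: LotteryLASSOBandit$(q)$.** Run phase $0$ as above. For each phase $j\ge1$, put $t=\tau_{j-1}$ and proceed as follows.
>
> 1. **Screen.** If $t\le Lq$, set $\mathcal K_j=\mathcal K_{j-1}$. Otherwise compute the All LASSO with $\lambda=C_2\sqrt{\ell/t}$. Let $\mathcal K_j(x)$ contain those $w\in\mathcal K_{j-1}(x)$ whose estimated efficacy is within $\delta_j/2$ of the largest in $\mathcal K_{j-1}(x)$.
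> 2. **Estimate gaps.** Compute $\tilde\beta^{(j)}$ from (2), using phase $j-1$. Let $\hat w$ maximize $\langle\tilde\beta^{(j)}_w,x\rangle$ over $\mathcal K_j(x)$, and put
> $$\hat\Delta_j(x,w)=\min\{\delta_j,\ \langle\tilde\beta^{(j)}_{\hat w}-\tilde\beta^{(j)}_w,x\rangle\}.$$
> 3. **Draw.** Treat the users of phase $j$ independently, with
> $$p_j(w\mid x)=\frac1K\cdot\frac{r_j}{r_j+\hat\Delta_j(x,w)^2}\qquad\text{for }w\in\mathcal K_j(x)\setminus\{\hat w\}.$$
> The remaining probability goes to $\hat w$.

## 4 A Teamwork-Lottery Policy

### 4.1 Two Step Procedure in Lottery Stage

**Step 1: Screen out treatments with large gaps.** Define
$$V_j(x)=\operatorname{Var}_{w\sim p_{j-1}(\cdot\mid x)}\langle\tilde\beta^{(j)}_w-\beta_w,x\rangle .$$
Let $G_j$ be the event that, for all $1\le k\le j$ and $x\in\mathcal X$,
$$w^*(x)\in\mathcal K_k(x),\qquad\max_{w\in\mathcal K_k(x)}\Delta(x,w)\le\delta_k,\qquad E_XV_k\le Cr_{k-1}/q .$$
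This event is determined before phase $j$ begins.

**Lemma 1.** For every phase $j\ge1$, $P(G_j)\ge1-C/n$.

**Step 2: Draw lots among the candidates.** The regret per user in phase $j$ is $\rho_j=E_X\sum_wp_j(w\mid X)\Delta(X,w)$.

**Lemma 2.** On $G_j$, the following bounds hold.

(a) For $j\ge1$, $\rho_j\le C\delta_j^2$.

(b) If $j\ge2$ and $\delta_{j-1}^2\le2r_{j-1}$, then $\rho_j\le C[\ell r_j+(r_{j-1}/q)^{2/3}]$.

(c) For $j\ge3$,
$$\rho_j\le C\Big[\ell r_j+\Big(\frac{r_{j-1}}q\Big)^{2/3}+\frac{\sqrt{r_{j-2}}+\delta_{j-2}}q\Big].$$

In (c), the first term pays for the lottery. The second would remain even if all earlier users had been fully randomized. The third pays for users whose gaps were misjudged.

### 4.2 Planning the Batches

We use two schedules, each truncated at $n$ users.

The *short schedule* takes $q$ to be the sixth power of an integer and sets
$$(n_1,n_2,n_3,n_4)=(Lq,\ 2Lq^2,\ 4Lq^{7/3},\ 8Lq^{5/2}).$$

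The *long schedule* sets $N_1=1$ and $N_{t+1}=\min\{n_t,\lceil2n/T\rceil\}$.

Under either schedule the estimates are updated only $O(\log n)$ times. Further batches help because they bring fresh shocks that can be averaged.

## 5 Regret Analysis

Put
$$\Psi(n,T)=\min\{n^{2/5},\ n^{1/2}T^{-1/4},\ n/T\}.$$
Let $\Phi(n,T)$ equal $n$, $n^{1/2}$, $n^{3/7}$ for $T=1,2,3$, and $\Psi(n,T)$ for $T\ge4$.

**Theorem 2 (Regret versus number of batches).** For $1\le T\le n$ and $d\ge n^{1/5}+1$,
$$c\,\ell^{-1}\,\Phi(n,T)\ \le\ R^*(n,T)\ \le\ C\ell^4\,\Phi(n,T).$$

**Theorem 3 (Non-constant batch sizes).** If $N_{t+1}\le\kappa n_t$ for all $1\le t<T$, and $d\ge n^{1/5}+1$, then
$$c\Big[N_1+\ell^{-1}\max_t\Psi(n_t,t)\Big]\le R^*(\mathbf N)\le C\Big[N_1+\ell^4\max_t\Psi(n_t,t)\Big].$$

In both theorems, Algorithm 1 attains the upper bound for every $d\ge2$.

**Theorem 4 (Constant batch size).** If $N_t\equiv N$, then for every $d\ge2$,
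$$cN\log\Big(2+\frac T{N^2}\Big)\le R^*(\mathbf N)\le C\min\big\{N+\ell^4N^{1/2}T^{1/4},\ N\log d\,\log(2T)\big\}.$$

Thus the minimax regret is $\Theta(N)$ when $T\le N^2/\ell^{16}$. For fixed $d$ and $a>0$, it is $\Theta(N\log 2T)$ when $T\ge N^{2+a}$.

**Proposition 5 (Randomization is necessary).** Suppose a policy has a default allocation $w^\circ_{i,t}$, determined by its past observations and the current covariates. Suppose that on every instance it departs from the default for at most $m$ users in expectation. Then its worst-case regret is at least $cn/(T+m)$.

The Teamwork LASSO Bandit has $m=0$. The algorithm of Fan et al. (2023) uses $O(\log n)$ batches and polylogarithmically many random forced samples. Under shared noise, its worst-case regret is therefore linear in $n$ up to logarithms.

The proofs have three parts.

**1. Regret within a phase.** Theorem 1 and Lemmas 1–2 are proved in Sections A–C.

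**2. Summing over phases.** With the right budget, each phase costs $O(\ell^3q)$, apart from an initial cost of order $N_1$ (Section D).

**3. Hiding a treatment effect in the shocks.** Shifting the shocks makes the outcomes of optimally treated users uninformative. Information can then come only from the shocks themselves or from suboptimal allocations (Section E).

## 6 Discussion and Conclusions

With shared noise, the number of batches has a polynomial effect on regret. Three rounds of feedback bring the regret down to $n^{2/5}$. Further polynomial improvement requires more than $n^{2/5}$ batches. Deterministic allocation is polynomially suboptimal for $2\le T\le n^{2/3-a}$, for any fixed $a>0$.

Several questions remain open.

- We have not determined the logarithmic factors or the dependence on $s_0$ and $K$.
- Solving (2) by enumerating supports takes up to $d^{Ks_0}$ convex programs. We do not know whether the same rates are attainable in time polynomial in $s_0$.
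- The lower bound $n^{1/2}T^{-1/4}$ uses matrices $\Sigma_w$ of rank $O(\log n)$, which compatibility permits. A minimum-eigenvalue assumption might change this part of the curve.

Our lower bounds concern the shared-noise class. They make no claim about its independent-noise subclass.

---

# Supplement

## A Proof of Theorem 1

We use a standard form of Freedman's inequality. If $Y_i$ are martingale differences with $|Y_i|\le1/a$, then with probability at least $1-e^{-u}$,
$$\sum_iY_i\le a\sum_iE[Y_i^2\mid\text{past}]+u/a.\tag{3}$$
It follows from $e^y\le1+y+y^2$ for $|y|\le1$ and Markov's inequality.

Condition on the history before $\mathcal A$. Within each epoch, reveal the covariates, then the whole noise vector, and then the treatments one at a time. By Assumption 1, each $w_i$ still has conditional law $p(\cdot\mid x_i)$. A union bound gives $\max_i|\epsilon_i|\le C\sqrt\ell$ with probability at least $1-n^{-2}/2$.

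Fix $\beta'\in\Omega^K$ and define
$$g_i=\langle\beta'_{w_i}-\beta_{w_i},x_i\rangle-\sum_vp(v\mid x_i)\langle\beta'_v-\beta_v,x_i\rangle,\qquad\zeta_i=\sum_vp(v\mid x_i)\langle\beta_v,x_i\rangle+\epsilon_i .$$
Let $V(x)=\operatorname{Var}_{w\sim p(\cdot\mid x)}\langle\beta'_w-\beta_w,x\rangle$ and $\bar V=E_XV$. The loss $\mathcal L$ in (2) satisfies
$$\mathcal L(\beta')-\mathcal L(\beta)=\sum_i(g_i^2-2\zeta_ig_i).$$

The variable $\zeta_i$ is revealed before $w_i$. Hence $Y_i=2\zeta_ig_i1\{|\epsilon_i|\le C\sqrt\ell\}$ are martingale differences. They are bounded by $C\sqrt\ell$ and have conditional variance at most $C\ell V(x_i)$. Inequality (3) with $a=c/\ell$ gives
$$\sum_iY_i\le\tfrac14\sum_iV(x_i)+C\ell u .$$

The variables $g_i^2-V(x_i)/4$ depend only on the i.i.d. pairs $(x_i,w_i)$. They are bounded, with mean $3\bar V/4$ and second moment at most $C\bar V$. Inequality (3) with $a=c$ gives
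$$\sum_i\big(g_i^2-V(x_i)/4\big)\ge|\mathcal A|\bar V/2-Cu .$$

The set $\Omega^K$ has an $n^{-2}$-net in $\ell_1$ with log-cardinality at most $C\ell$. Take $u=C\ell$ and a union bound over this net. When $\max_i|\epsilon_i|\le C\sqrt\ell$, moving to the nearest net point changes $\mathcal L$ and $|\mathcal A|\bar V$ by at most $C\sqrt\ell$. So with probability at least $1-n^{-2}$,
$$\mathcal L(\beta')-\mathcal L(\beta)\ge|\mathcal A|\bar V/2-C\ell^2\qquad\text{for all }\beta'\in\Omega^K .$$
At the minimizer the left side is nonpositive. ∎

## B Theory of LASSO and Proof of Lemma 1

The next lemma is the usual compatibility argument (Bühlmann and van de Geer, 2011, Chapter 6).

**Lemma 3.** Let $\hat\theta$ minimize $\sum_ia_i(y_i-\langle\theta',x_i\rangle)^2+\lambda\|\theta'\|_1$ over $\theta'$, where $a_i\ge0$ and $\lambda>0$. Let $\theta$ have support $I$, and put
$$A=\sum_ia_ix_ix_i^\top,\qquad z=\sum_ia_ix_i(y_i-\langle\theta,x_i\rangle).$$
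Suppose $A\succeq A'$, where $32|I|\,\|A'-\Sigma\|_{\max}\le\phi^2$ for some $\Sigma\in\mathcal C(I,\phi)$. If $\lambda\ge4\|z\|_\infty$, then $\|\hat\theta-\theta\|_1\le12|I|\lambda/\phi^2$.

*Proof.* For $u=\hat\theta-\theta$, optimality gives
$$0\le u^\top Au\le2z^\top u+\lambda(\|\theta\|_1-\|\hat\theta\|_1)\le\tfrac{3\lambda}2\|u_I\|_1-\tfrac\lambda2\|u_{I^c}\|_1 .$$
Thus $\|u_{I^c}\|_1\le3\|u_I\|_1$, which settles the case $I=\emptyset$. Otherwise,
$$u^\top Au\ge u^\top\Sigma u-\frac{\phi^2}{32|I|}\|u\|_1^2\ge\frac{\phi^2}{2|I|}\|u_I\|_1^2 .$$
Hence $\|u_I\|_1\le3|I|\lambda/\phi^2$, and $\|u\|_1\le4\|u_I\|_1$. ∎

*Proof of Lemma 1.* Each concentration statement below holds with probability at least $1-n^{-2}$.

**Teamwork LASSO.** Reveal the variables in the order used in Section A. Just before $w_i$ is revealed, the response $K(1\{w_i=v\}-1\{w_i=w\})y_i$ has conditional mean $\langle\beta_v-\beta_w,x_i\rangle$, because $\epsilon_i$ cancels. Truncating the noise at $C\sqrt\ell$ and applying Azuma's inequality gives $\|z\|_\infty\le C\ell/\sqrt{\nu_0}$.

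Since $\nu_0\ge L$, Hoeffding's inequality and Assumption 4(b) give the matrix condition of Lemma 3. For sufficiently large $C_1$, it follows that
$$\sup_{x\in\mathcal X}|\langle\hat\theta_{vw}-(\beta_v-\beta_w),x\rangle|\le\eta\qquad\text{for all }v\ne w.\tag{4}$$

On this event, $w^*(x)\in\mathcal K_0(x)$, and every candidate has gap at most $2\eta\le\min\{h,q^{-1/2}\}$. In particular $\mathcal K_0(x)\subseteq\mathcal W_{\rm opt}$, and $\mathcal K_0(x)=\{w\}$ on $U_w$. Screening never empties a candidate set, so all later users in $U_w$ receive $w$.

**All LASSO.** Fix $w\in\mathcal W_{\rm opt}$ and $t=\tau_{j-1}>Lq$. A coordinate of $z$ is the average over $\tau\le t$ of terms $N_\tau^{-1}\sum_i\alpha_{i,\tau}\epsilon_{i,\tau}$ with $|\alpha_{i,\tau}|\le x_{\max}$. Condition on the past and on the covariates and treatments of epoch $\tau$. Convexity gives
$$E\exp\Big(\frac\lambda{N_\tau}\sum_i\alpha_{i,\tau}\epsilon_{i,\tau}\Big)\le\frac1{N_\tau}\sum_iEe^{\lambda\alpha_{i,\tau}\epsilon_{i,\tau}}\le e^{\lambda^2\sigma^2x_{\max}^2/2}.$$
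So every coordinate of $z$ is $\sigma x_{\max}/\sqrt t$-sub-Gaussian. Consequently,
$$P\big(\|z\|_\infty>C\sqrt{\ell/t}\big)\le n^{-2},\qquad E\|z\|_\infty^2\le C\log d/t.\tag{5}$$

Give each user an independent uniform label $u_{i,\tau}\in\mathcal W$, equal to the treatment during phase $0$. On the event (4),
$$A\succeq A':=\frac1t\sum_{\tau\le t}\frac1{N_\tau}\sum_i1\{u_{i,\tau}=w,\ x_{i,\tau}\in U_w\}\,x_{i,\tau}x_{i,\tau}^\top .$$
The matrix $A'$ averages $t$ independent matrices with bounded entries. Its mean $P(X\in U_w)\Sigma_w/K$ lies in $\mathcal C(\operatorname{supp}\beta_w,\phi_0\sqrt{p_*/K})$. By Hoeffding's inequality, the condition on $A'$ in Lemma 3 fails with probability at most
$$2d^2e^{-ct}.\tag{6}$$

Lemma 3 now bounds the efficacy error, uniformly in $x$, by $C\sqrt{\ell/t}\le\delta_j/4$. The screen therefore retains $w^*(x)$ and removes every treatment with gap above $\delta_j$. If instead $t\le Lq$, then $\delta_j=q^{-1/2}$ and (4) suffices.

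Finally, a completed phase $k-1$ contains at least $\nu_{k-1}/2$ users. Theorem 1 gives $E_XV_k\le C\ell^2/\nu_{k-1}\le Cr_{k-1}/q$. A union bound over treatments and at most $n$ phases finishes the proof. ∎

## C Proof of Lemma 2

Every candidate has gap at most $\delta_j$, so (a) follows from (1).

For the other parts, fix $x$ and suppress it in the notation. Put
$$e_j(w)=\langle\tilde\beta^{(j)}_w-\beta_w,x\rangle-\langle\tilde\beta^{(j)}_{w^*}-\beta_{w^*},x\rangle,\qquad W_j=V_j/r_{j-1}.$$
On $G_j$ we have $E_XW_k\le C/q$ for $k\le j$. Call $w\in\mathcal K_j$ *misjudged* if $|e_j(w)|>\Delta(w)/2>0$.

**Treatments that are not misjudged.** If such a candidate has $\Delta(w)>0$, then $\hat\Delta_j(w)\ge\Delta(w)/2$. Here we used $w^*\in\mathcal K_j$ and $\Delta(w)\le\delta_j$. Hence $w\ne\hat w$, and
$$p_j(w)\Delta(w)\le\min\{\Delta(w),\ 4r_j/\Delta(w)\}.$$
By (1), gaps below $\sqrt{r_j}$ contribute at most $Cr_j$ to $\rho_j$. So does each dyadic range between $\sqrt{r_j}$ and $1$. Since $r_j\ge1/n$, the total is at most $C\ell r_j$.

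**A pointwise error bound.** For any distribution $p$ and function $e$, Cauchy–Schwarz gives
$$(e(w)-e(v))^2\le\operatorname{Var}_p(e)\,\big(1/p(w)+1/p(v)\big).$$
For $k\ge1$, every $w\in\mathcal K_k$ satisfies $1/p_k(w)\le K(1+\hat\Delta_k(w)^2/r_k)$. This includes $\hat w$, whose probability is at least $1/K$. Thus, for $j\ge2$ and $w\in\mathcal K_{j-1}$,
$$e_j(w)^2\le KW_j\big[2r_{j-1}+\hat\Delta_{j-1}(w)^2+\hat\Delta_{j-1}(w^*)^2\big].\tag{7}$$

**Proof of (b).** Under its hypothesis, (7) gives $e_j(w)^2\le6KV_j$. A misjudged treatment therefore has $\Delta(w)^2\le CV_j$. For every $u>0$,
$$E_X\big[\Delta(w)1\{\Delta(w)^2\le CV_j\}\big]\le E_X\big[\Delta(w)1\{\Delta(w)\le u\}\big]+\frac{CE_XV_j}u\le Cu^2+\frac{Cr_{j-1}}{qu}.\tag{8}$$
Take $u=(r_{j-1}/q)^{1/3}$ and sum over $w$.

**Proof of (c).** Let $H=\max_{w\in\mathcal K_{j-1}}|e_{j-1}(w)|$. Apply (7) one phase earlier, using $\mathcal K_{j-1}\subseteq\mathcal K_{j-2}$ and $\hat\Delta_{j-2}\le\delta_{j-2}$. This gives
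$$H^2\le2KW_{j-1}(r_{j-2}+\delta_{j-2}^2).$$
Also $\hat\Delta_{j-1}(w)\le\Delta(w)+2H$ on $\mathcal K_{j-1}$. Substituting both bounds into (7) yields
$$e_j(w)^2\le C\big[V_j+W_j\Delta(w)^2+W_jW_{j-1}(r_{j-2}+\delta_{j-2}^2)\big].$$

If $w$ is misjudged, one of the three terms in brackets is at least $c\Delta(w)^2$.

1. If it is the first, (8) applies.
2. If it is the second, then $W_j\ge c$, so $\Delta(w)\le\delta_j\le C\delta_{j-2}W_j$.
3. If it is the third, then $\Delta(w)\le C(\sqrt{r_{j-2}}+\delta_{j-2})(W_j+W_{j-1})$.

Integrate over $x$, use $E_X(W_j+W_{j-1})\le C/q$, and sum over $w$. ∎

## D Regret Upper Bounds

By Lemma 1, the complements of the events $G_j$ contribute at most $C$ to the total regret.

### D.1 Upper bound in Theorem 3

Take $q=\max_t\Psi(n_t,t)\ge1$. The growth condition gives
$$\nu_0\le\max\{N_1,(1+\kappa)Lq\},\qquad\nu_j\le2(1+\kappa)\nu_{j-1}.$$
Phases $0,1,2$ therefore cost at most $C(N_1+Lq)$.

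For $j\ge3$, write $\nu=\nu_{j-3}$, $\tau=\tau_{j-3}$ and $\delta=\delta_{j-2}=\min\{q^{-1/2},\sqrt{L/\tau}\}$. Then $\nu_j\le C\nu$. If $\nu\delta^2\le Lq$, Lemma 2(a) gives $\nu_j\rho_j\le CLq$.

Otherwise $\nu/\tau>q$. Since $q\ge\Psi(\nu,\tau)$, either $q\ge\nu^{2/5}$ or $q\ge\nu^{1/2}\tau^{-1/4}$. Both cases give $\nu\delta\le\sqrt L\,q^2$. Moreover,
$$r_{j-2}\le Lq/\nu<\delta^2,\qquad Lq\nu<\nu^2\delta^2\le Lq^4 .$$
The second chain gives $\nu<q^3$. By Lemma 2(c),
$$\nu_j\rho_j\le C\big[\ell Lq+L^{2/3}\nu^{1/3}+\nu\delta/q\big]\le C\ell Lq .$$
There are at most $C\ell$ phases. ∎

### D.2 Upper bound in Theorem 2

In the short schedule each batch is one phase, and $\delta_j\le q^{-1/2}$. Before truncation, $r_1=1/(2q)$ and $r_2=q^{-4/3}/4$. The costs are bounded as follows, up to constants.

| Phase | Bound used | Cost |
|---|---|---|
| 0 | bounded gaps | $Lq$ |
| 1 | Lemma 2(a) | $Lq^2\cdot q^{-1}$ |
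| 2 | Lemma 2(b) | $\ell Lq+Lq^{7/3}\cdot q^{-4/3}$ |
| 3 | Lemma 2(c) | $\ell Lq+Lq^{5/2}(q^{-14/9}+q^{-3/2})$ |

Truncation affects only the last phase and preserves $\nu_jr_j=Lq$, so these bounds remain valid. Their sum is at most $C\ell^3q$.

The first one, two, three and four batches cover at least $q$, $q^2$, $q^{7/3}$ and $q^{5/2}$ users. Rounding $q$ up to a sixth power costs a factor of at most $64$. This proves the claim for $T\le\max\{4,n^{2/5}\}$.

For larger $T$, use the long schedule. It has at most $\log_2n+3+T/2$ batches. This is at most $T$ once $n$ exceeds an absolute constant, and smaller $n$ are absorbed in $C$. The schedule has $\kappa=1$ and $n_t/t\le3n/T$. Therefore
$$\Psi(n_t,t)=\min\big\{n_t^{2/5},\ n_t^{1/4}(n_t/t)^{1/4},\ n_t/t\big\}\le3\Psi(n,T),$$
and Section D.1 applies. ∎

### D.3 Upper bounds in Theorem 4

The first bound follows from Section D.1, since $\Psi(Nt,t)\le N^{1/2}T^{1/4}$.

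For the second, randomize uniformly for $t_0=\lceil C_3\log(2dT)\rceil$ epochs, with $C_3$ large. Each coordinate of the Teamwork LASSO score $z$ is then an average of $t_0$ martingale differences. The $\tau$th difference is bounded by $C(1+N^{-1}\sum_i|\epsilon_{i,\tau}|)$, so it is conditionally $C$-sub-Gaussian.

Use the penalty $C_2\sqrt{\log(2dT)/t_0}$ and the threshold $\eta=h/2$. By Lemma 3 and (6), there is an event $G$ of probability at least $1-1/T$ on which two things hold. First, (4) holds. Second, the All LASSO matrix condition holds for all $t_0\le t\le T$ and $w\in\mathcal W_{\rm opt}$.

On $G$, for a known constant $a$, we have $\|\hat\beta_{w,t}(\lambda)-\beta_w\|_1\le a\lambda$ whenever $\lambda\ge4\|z\|_\infty$. We choose the penalty by the method of Lepski (1991). Put $\lambda_k=2^k/\sqrt t$ for $k\ge0$, and select the least $k$ such that
$$\|\hat\beta_{w,t}(\lambda_k)-\hat\beta_{w,t}(\lambda_{k'})\|_1\le2a\lambda_{k'}\qquad\text{for all }k'\ge k .$$
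Such a $k$ exists because the LASSO vanishes for large penalties. On $G$, the least $k^*$ with $\lambda_{k^*}\ge4\|z\|_\infty$ qualifies. The selected estimate therefore has error at most
$$3a\lambda_{k^*}\le3a(t^{-1/2}+8\|z\|_\infty).$$

At epoch $t+1$, give each user the best estimated treatment in $\mathcal K_0(x)$. By (1), the regret per user is at most $C$ times the largest squared $\ell_1$ error over $\mathcal W_{\rm opt}$. By (5), the total regret is at most
$$CN\Big(t_0+1+\sum_{t\le T}\frac{\log d}t\Big)\le CN\log d\,\log(2T).\qquad∎$$

## E Regret Lower Bounds

Fix a schedule and a policy, and let $R$ be its worst-case regret. The *transcript* consists of the covariates, the agent's random draws, the treatments and the outcomes.

### E.1 Hard instances

Let $0<\gamma\le1/8$ and $1\le M\le d-1$. Choose a list of $S$ vectors in $\{\pm1\}^M$, invariant under negation, whose second-moment matrix is within $1/64$ of the identity in $\|\cdot\|_{\max}$. Random sign vectors together with their negatives give $S\le C\log(2M)$, by Hoeffding's inequality. For $M=1$, take $S=2$.

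Write $x=(x_0,z)\in\mathbb R^{1+M}$, padded with zeros to dimension $d$. Let $\mathbf e_0,\dots,\mathbf e_M$ be the corresponding basis vectors. There are two kinds of users.

- With probability $1-\gamma$, the user is a *bulk* user. Then $x_0$ is a uniform sign and $z$ is drawn independently and uniformly from the list.
- With probability $\gamma/M$ for each $k\le M$, the user is in *cell* $k$, with $x=\gamma\mathbf e_0+\mathbf e_k$.

Set $\beta_1=\mathbf e_0$. Instance $0$ has $\beta_2=0$, and instance $k$ has $\beta_2=2\gamma\mathbf e_k$. In all instances,
$$\epsilon_{i,t}=\xi_{i,t}+g_t(z_{i,t})\,1\{(x_{i,t})_0=-1\}.$$
The variables $\xi_{i,t}$ and $g_t(a)$, for distinct list vectors $a$, are independent $N(0,1/2)$. Assumption 1 holds with $\sigma=1$.

The gap between treatments is $\gamma$ in every cell and at least $3/4$ in the bulk. This gives Assumptions 2 and 3, with $U_1$ and $U_2$ the two halves of the bulk.

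For a nonempty $I\subseteq\{0,k\}$ and $\|u_{I^c}\|_1\le3\|u_I\|_1$,
$$u^\top\Sigma_wu\ge\|u_I\|_2^2-\|u\|_1^2/64\ge\|u_I\|_1^2/(2|I|).$$
Also $\Sigma_1=\Sigma_2$ and $E[XX^\top]\succeq\frac78\Sigma_1$. Assumption 4 follows.

Swapping the two treatments in instance $0$ does not change the law of the first allocation. Each bulk user in that batch incurs regret $1$ in one of these two instances. Hence
$$R\ge N_1/4.\tag{9}$$

### E.2 Information and testing

Fix $t\le T$. Let $P_k$ be the law, under instance $k$, of the transcript through the allocation at epoch $t$. It contains the outcomes of only the first $t-1$ epochs.

**Lemma 4.** For some $1\le k\le M$,
$$\mathrm{KL}(P_0,P_k)\le4\gamma^2\Big[St+R+\min\Big\{\frac R{\gamma M},\ \frac{n_{t-1}\gamma}M\Big\}\Big].$$

*Proof.* Augment the transcript by variables $\tilde g_\tau(a)$ for $\tau<t$. They equal $g_\tau(a)$ under instance $0$, and $g_\tau(a)+2\gamma a_k$ under instance $k$. Shifting a $N(0,1/2)$ variable by $2\gamma$ has divergence $4\gamma^2$. So these variables contribute at most $4\gamma^2St$.

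Given them, an outcome has the same conditional law under both instances except in three cases:

1. $x_0=1$ and treatment 2 is given;
2. $x_0=-1$ and treatment 1 is given;
3. the user is in cell $k$ and treatment 2 is given.

In each case the mean shifts by $\pm2\gamma$ and the variance is $1/2$.

Under instance $0$, the first two cases each cost regret $1$, so together they occur at most $R$ times in expectation. The third costs $\gamma$, so for some $k$ it occurs at most $R/(\gamma M)$ times in expectation. Its expected count is also at most $n_{t-1}\gamma/M$. The chain rule and data processing finish the proof. ∎

**Lemma 5.** If $\mathrm{KL}(P_0,P_k)\le1/8$, then $R\ge n_t\gamma^2/(16M)$.

*Proof.* Let $Z$ count the users in cell $k$ through epoch $t$, and let $Y$ count those given treatment 2. Then $Z$ is binomial with mean $\mu=n_t\gamma/M$. If $\mu<8$, the claim follows from (9).

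Otherwise Chebyshev's inequality gives $P_0(Z\ge\mu/2)\ge1/2$, and Pinsker's inequality gives $\mathrm{TV}(P_0,P_k)\le1/4$. Therefore
$$2R\ge\gamma\big(E_0Y+E_k[Z-Y]\big)\ge\gamma\int Z\,d(P_0\wedge P_k)\ge\gamma\mu/8.\qquad∎$$

### E.3 Lower bounds in Theorems 2 and 3

Put $\gamma_*=\min\{t^{-1/2},n_t^{-1/5}\}$, so that $\Psi(n_t,t)=\min\{n_t\gamma_*^2,\sqrt{n_t\gamma_*}\}$. Choose
$$\gamma=c\gamma_*/\sqrt\ell,\qquad M=\max\big\{1,\lfloor\sqrt{n_t\gamma^3}\rfloor\big\}\le n^{1/5}\le d-1 .$$
Since $S\le C\ell$, a small $c$ ensures $4\gamma^2St\le1/16$.

By Lemmas 4 and 5, either $4\gamma^2(R+R/(\gamma M))>1/16$ or $R\ge n_t\gamma^2/(16M)$. Hence
$$R\ge c\min\Big\{\frac1{\gamma^2},\ \frac M\gamma,\ \frac{n_t\gamma^2}M\Big\}\ge c\min\{n_t\gamma^2,\sqrt{n_t\gamma}\}\ge\frac{c\,\Psi(n_t,t)}\ell.\tag{10}$$
The middle step uses $n_t\gamma^5\le1$ and $\frac12\sqrt{n_t\gamma^3}\le M\le\max\{1,\sqrt{n_t\gamma^3}\}$. Together, (9) and (10) prove the lower bound in Theorem 3.

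For $t\in\{2,3\}$, instead take $M=1$ and $\gamma=c\min\{(t+R)^{-1/2},n_{t-1}^{-1/3}\}$. Lemma 4 bounds the divergence by $4\gamma^2(2t+R+n_{t-1}\gamma)\le1/8$. Lemma 5 then gives
$$n_t\le CR\max\{t+R,\ n_{t-1}^{2/3}\}.$$
Starting from $1\le n_1\le4R$, we obtain $n_2\le CR^2$ and then $n_3\le CR^{7/3}$.

These bounds, and (10) at the last epoch, show that a schedule with exactly $T'$ batches has $R\ge c\Phi(n,T')/\ell$. Since $\Phi$ is nonincreasing in its second argument, Theorem 2 follows. ∎

### E.4 Lower bound in Theorem 4

Take $M=1$ and $\gamma=1/(8N)$, with the bulk and noise of Section E.1. Replace the cell by covariates $(u,1)$, where $u$ is uniform on $[0,\gamma]$, keeping total probability $\gamma$. Let $\beta_2=\theta\mathbf e_1$ with $\theta\in[0,\gamma]$. The new cell has density $1$ in $u$, so Assumption 2 holds with $C_0=2$. The other assumptions hold as before.

Give $\theta$ the prior density $(2/\gamma)\sin^2(\pi\theta/\gamma)$, whose Fisher information is $4\pi^2/\gamma^2$. For a smooth experiment with Fisher information $I(\theta)$, the van Trees inequality (Gill and Levit, 1995) states that every estimator satisfies
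$$E(\hat\theta-\theta)^2\ge\frac1{EI(\theta)+4\pi^2/\gamma^2}.$$
Our use of it follows Goldenshluger and Zeevi (2013).

Consider the transcript of the first $t-1$ epochs, augmented by $\tilde g_\tau(a)=g_\tau(a)+\theta a$ for $a=\pm1$. The factors of its density that depend on $\theta$ are Gaussian, with variance $1/2$ and mean of slope $\pm1$. Each contributes information $2$. They come from three sources:

- the $2(t-1)$ shocks;
- suboptimal bulk allocations, of which there are at most $8R/7$ in expectation;
- cell users given treatment 2, of whom there are at most $Nt\gamma=t/8$ in expectation.

Thus $I(\theta)\le5t+3R$.

Fix a user at epoch $t$. Let $f(u)$ be the probability of treatment 2, given the earlier transcript and the covariate $(u,1)$. This function does not depend on $\theta$. Put
$$\hat\theta=\int_0^\gamma f,\qquad\alpha=\int_0^\theta(1-f),\qquad\alpha'=\int_\theta^\gamma f .$$
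Then $\hat\theta-\theta=\alpha'-\alpha$. Since $0\le f\le1$, this user's conditional regret is at least
$$\int_0^\theta(\theta-u)(1-f(u))\,du+\int_\theta^\gamma(u-\theta)f(u)\,du\ge\frac{\alpha^2+\alpha'^2}2\ge\frac{(\hat\theta-\theta)^2}2 .$$
Summing over users gives
$$R\ge\frac N2\sum_{t=1}^T\frac1{5t+3R+256\pi^2N^2}\ge cN\log\Big(1+\frac T{R+N^2}\Big).$$

Let $y=T/N^2$ and $\Lambda=\log(2+y)$. If $y<1$, use (9). If $R\ge N\Lambda$, there is nothing to prove. In the remaining case $R+N^2\le N^2(1+\Lambda)$, so
$$R\ge cN\log\big(1+y/(1+\Lambda)\big)\ge cN\Lambda.\qquad∎$$

### E.5 Proof of Proposition 5

Use instances $0$ and $1$ of Section E.1 with $M=1$ and $\gamma=\frac18(T+m)^{-1/2}$. Replace the noise by
$$\epsilon_{i,t}=\xi_{i,t}+g_t\,z_{i,t}\,1\{w^\circ_{i,t}=2\},$$
with independent $g_t\sim N(0,1/2)$. The default allocation depends only on the past and the current covariates, so Assumption 1 holds.

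Augment the transcript by $g_t$ under instance $0$ and by $g_t+2\gamma$ under instance $1$. Given these variables, the outcome means differ by
$$2\gamma z_{i,t}\big(1\{w_{i,t}=2\}-1\{w^\circ_{i,t}=2\}\big).$$
This vanishes unless the policy departs from its default. Hence $\mathrm{KL}(P_0,P_1)\le4\gamma^2(T+m)\le1/8$. The proof of Lemma 5 does not use the noise law, so it gives
$$R\ge\frac n{1024\,(T+m)}.\qquad∎$$
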